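\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb{Z}}
\newtheorem*{theorem}{Theorem}

\title{A Hand-Checkable 56-Addition, Rank-23 Scheme\\ for General $3\times3$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sun's theorem that $3\times3$ matrices over any associative ring can be multiplied by a bilinear program with $23$ multiplications, $56$ additions or subtractions, and tensor coefficients in $\{-1,0,1\}$, sign changes being free. Our scheme consists of ten products, their mirror images under a signed reflection in the antidiagonal, and three products taken from the definition of the matrix product. The reflection reduces correctness to six identities, each proved in at most three lines. No computer verification is needed.
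\end{abstract}

\noindent\textbf{Keywords.} Fast matrix multiplication; additive complexity; Strassen--Winograd algorithm; symmetry.

\section{Introduction}

Strassen multiplied $2\times2$ matrices with seven products \cite{Strassen}, and Laderman multiplied $3\times3$ matrices with $23$ \cite{Laderman}. Computer searches have since lowered the number of additions that accompany $23$ products to $60$, $59$ and $58$ \cite{Stapleton,MWS,Perminov}, and then to $56$.

\begin{theorem}[Sun \cite{Sun}]
In the model of Section~\ref{sec:model}, there is a bilinear straight-line program that multiplies two $3\times3$ matrices over any associative ring with $23$ multiplications and $56$ additions: $13$ on each input and $30$ on the output. All of its tensor coefficients lie in $\{-1,0,1\}$.
\end{theorem}

Sun prints a program and checks its $729$ Brent equations by machine. The later $55$-addition programs of Karunaratne and Idamekorala \cite{KI} and of Sidebottom \cite{Sidebottom}, and the $56$-addition program of Stapleton and Perminov \cite{SP}, also rest on machine checks.

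This note proves the theorem by hand. We change seven of Sun's products so that the second half of the program becomes the mirror image of the first, and the first half then checks by a few uses of the distributive law. Section~\ref{sec:method} defines the reflection, Section~\ref{sec:algorithm} gives the program and its cost, Section~\ref{sec:expanded} displays its coefficients, and Section~\ref{sec:verify} proves it correct. The proof uses no outside result.

What is new is the short proof. It reaches Sun's count of $56$, not the present record of $55$.

\section{Model and notation}
\label{sec:model}

Let $A=(a_{ij})$ and $B=(b_{jk})$, with indices in $\{1,2,3\}$, and put
\[
c_{ik}=a_{i1}b_{1k}+a_{i2}b_{2k}+a_{i3}b_{3k}.
\]
We treat the entries of $A$ and $B$ as $18$ noncommuting indeterminates over $\Z$. An identity between bilinear expressions in them is therefore valid in every associative ring.

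A bilinear straight-line program first computes linear forms in $A$ and, separately, linear forms in $B$. It next takes products, each with a form in $A$ on the left and a form in $B$ on the right. Their number is the \emph{rank} of the scheme. Last, it obtains the $c_{ik}$ as linear combinations of these products. In the linear stages, each operation $x\pm y$ counts as one addition, while negating or reusing a value is free. The \emph{tensor coefficients} are those of the entries in the factors and those of the products in the outputs. The scheme is \emph{ternary} if they all lie in $\{-1,0,1\}$. This is the model of \cite{Sun}; Table~\ref{tab:comparison} lists the closest results in it.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lccl@{}}
\toprule
Source & Rank & Additions & Verification\\
\midrule
Perminov \cite{Perminov} & $23$ & $58$ & by machine\\
Sun \cite{Sun} & $23$ & $56$ & $729$ equations, by machine\\
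Karunaratne--Idamekorala \cite{KI} & $23$ & $55$ & $729$ equations, by machine\\
Sidebottom \cite{Sidebottom} & $23$ & $55$ & by machine\\
Stapleton--Perminov \cite{SP} & $23$ & $56$ & $729$ equations, by machine\\
This note & $23$ & $56$ & six identities, by hand\\
\bottomrule
\end{tabular}
\caption{Recent schemes for $3\times3$ matrices. The count for \cite{SP} includes its changes of basis.}
\label{tab:comparison}
\end{table}

\section{Construction method}
\label{sec:method}

Our starting point is Sun's scheme, whose tensor is a reorientation of one due to Perminov \cite{Perminov}. After rows and columns are permuted and signs are changed, it contains two perturbed copies of Winograd's variant of Strassen's algorithm (see \cite[\S4.6.4]{Knuth}). They act on the upper-left and lower-right $2\times2$ blocks, and they are oriented differently. We keep sixteen of Sun's products and replace the lower-right copy by the mirror image of the upper-left one. Symmetries of transpose type are familiar in other rank-$23$ schemes \cite{Burichenko,BILR}, and Sedoglavic \cite{Sedoglavic} built Laderman's scheme from symmetric copies of Strassen's. These remarks explain where the program comes from; the proof needs only the following definition.

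Let $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(-1,1,1)$. The \emph{mirror} $x\mapsto x^*$ is the additive map that reverses products, $(xy)^*=y^*x^*$, and acts on the indeterminates by
\[
a_{ij}^*=\varepsilon_j\,b_{4-j,\,4-i},\qquad b_{jk}^*=\varepsilon_j\,a_{4-k,\,4-j}.
\]
Written out,
\[
(a_{ij}^*)=\begin{pmatrix}-b_{33}&b_{23}&b_{13}\\-b_{32}&b_{22}&b_{12}\\-b_{31}&b_{21}&b_{11}\end{pmatrix},
\qquad
(b_{jk}^*)=\begin{pmatrix}-a_{33}&-a_{23}&-a_{13}\\a_{32}&a_{22}&a_{12}\\a_{31}&a_{21}&a_{11}\end{pmatrix}.
\]
The two signs cancel in each term of the matrix product, so
\begin{equation}
\label{eq:mirror}
(a_{ij}b_{jk})^*=a_{4-k,\,4-j}\,b_{4-j,\,4-i},
\qquad
c_{ik}^*=c_{4-k,\,4-i}.
\end{equation}
Thus the mirror takes $c_{11},c_{12},c_{21}$ to $c_{33},c_{23},c_{32}$. The purpose of the sign $\varepsilon_1$ is to make the unwanted terms on the antidiagonal cancel against their own mirror images. Because the mirror both exchanges $A$ with $B$ and reverses factors, a mirrored product still has its form in $A$ on the left.

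\section{The 56-addition algorithm}
\label{sec:algorithm}

To mirror an instruction, apply $*$ to both of its sides. For example, the mirror of $u_5=a_{11}-u_4$ is $u_5^*=-b_{33}-u_4^*$. An instruction and its mirror have the same cost.

The input stage opens with six additions that serve both halves:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
u_1=a_{33}-a_{31}, & u_2=u_1+a_{13}, & u_3=u_2-a_{23},\\
v_1=b_{11}+b_{31}, & v_2=v_1+b_{13}, & v_3=v_2-b_{12}.
\end{array}
\]
Their mirror images cost nothing further, since
\begin{equation}
\label{eq:shared}
u_i^*=v_i,\qquad v_i^*=-u_i\qquad(i=1,2,3).
\end{equation}
Perform the following ten additions (two of them for $u_8$), \emph{and their mirrors}:
\[
\begin{array}{l@{\qquad\qquad}l}
u_4=u_3+a_{21}, & v_4=v_3-b_{31},\\
u_5=a_{11}-u_4, & v_5=v_4-b_{21},\\
u_6=u_5+a_{12}, & v_6=v_5+b_{12},\\
u_7=a_{22}-u_6, & v_7=v_5+b_{22},\\
u_8=a_{11}+a_{12}-u_2. &
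\end{array}
\]

In the product stage, compute $a_{12}b_{23}$, $a_{22}b_{22}$ and $a_{32}b_{21}$. Then compute the following ten products, \emph{and their mirrors}:
\[
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
M_1=u_4b_{12}, & M_2=u_6v_5, & M_3=u_5v_6, & M_4=u_8v_4, & M_5=a_{12}v_7,\\
M_6=u_7b_{21}, & M_7=u_2v_3, & M_8=a_{11}b_{13}, & M_9=u_1b_{31}, & M_{10}=a_{13}b_{32}.
\end{array}
\]

In the output stage, form four sums, \emph{and their mirrors}:
\[
w_1=M_1+M_7,\qquad w_2=w_1-M_2,\qquad w_3=w_2+M_3,\qquad w_4=M_{10}-M_7.
\]
By \eqref{eq:mirror} and \eqref{eq:shared},
\begin{equation}
\label{eq:w4}
w_4^*=a_{21}b_{13}+u_3v_2,
\qquad
(w_4^*)^*=a_{13}b_{32}-u_2v_3=w_4.
\end{equation}
The outputs are
\begin{equation}
\label{eq:out}
\begin{aligned}
c_{11}&=w_3+M_4-M_8-M_9, &\qquad c_{33}&=w_3^*+M_4^*-M_8^*-M_9^*,\\
c_{12}&=w_3+M_5+w_4, & c_{23}&=w_3^*+M_5^*+w_4^*,\\
c_{21}&=w_2+M_4+M_6-w_4^*, & c_{32}&=w_2^*+M_4^*+M_6^*-w_4,\\[3pt]
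c_{13}&=M_8+M_8^*+a_{12}b_{23},\\
c_{22}&=w_1+w_1^*+a_{22}b_{22},\\
c_{31}&=M_9+M_9^*+a_{32}b_{21}.
\end{aligned}
\end{equation}

There are $3+2\cdot10=23$ products. The forms in $A$ are $u_1,\dots,u_8$ and $v_4^*,\dots,v_7^*$, which take $9+4=13$ additions. The forms in $B$ are $v_1,\dots,v_7$ and $u_4^*,\dots,u_8^*$, which take $7+6=13$. The output stage takes $2(4+3+2+3)+3\cdot2=30$. In all, there are $56$ additions.

\section{Expanded bilinear presentation}
\label{sec:expanded}

We check that the scheme is ternary. Each of $u_1,\dots,u_8$ is built by bringing in entries not already present, so its coefficients lie in $\{-1,0,1\}$. The right factors of $M_1,\dots,M_{10}$ are single entries or
\[
\begin{array}{l@{\qquad}l}
v_3=b_{11}-b_{12}+b_{13}+b_{31}, & v_6=b_{11}+b_{13}-b_{21},\\
v_4=b_{11}-b_{12}+b_{13}, & v_7=b_{11}-b_{12}+b_{13}-b_{21}+b_{22},\\
v_5=b_{11}-b_{12}+b_{13}-b_{21}. &
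\end{array}
\]
The mirror permutes the indeterminates up to sign, so the mirrored factors are ternary as well. On the output side,
\begin{align*}
c_{11}&=M_1-M_2+M_3+M_4+M_7-M_8-M_9,\\
c_{12}&=M_1-M_2+M_3+M_5+M_{10},\\
c_{21}&=M_1-M_2+M_4+M_6+M_7+M_7^*-M_{10}^*,\\
c_{22}&=M_1+M_7+M_1^*+M_7^*+a_{22}b_{22}.
\end{align*}
Exchanging each $M_r$ with $M_r^*$ in the first three lines gives the formulas for $c_{33},c_{23},c_{32}$. Those for $c_{13}$ and $c_{31}$ are already expanded in \eqref{eq:out}.

\section{Verification by hand}
\label{sec:verify}

It remains to prove \eqref{eq:out}. By \eqref{eq:mirror} and \eqref{eq:w4}, each identity in its right column is the mirror of the one beside it. So only the six in the left column need proof.

\paragraph{Above the antidiagonal.}
We have $M_3-M_2=u_5b_{12}-a_{12}v_5$ and $u_4+u_5=a_{11}$, and also $M_7=u_2(v_4+b_{31})$. Hence
\[
M_1-M_2+M_3=a_{11}b_{12}-a_{12}v_5,
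\qquad
M_4+M_7=(a_{11}+a_{12})v_4+u_2b_{31}.
\]
Substitute these two relations, and use $v_4+b_{12}=b_{11}+b_{13}$ and $a_{11}+a_{12}=u_4+u_6$:
\begin{align*}
w_3+M_4-M_8-M_9&=a_{11}(v_4+b_{12}-b_{13})+a_{12}(v_4-v_5)+(u_2-u_1)b_{31}=c_{11},\\[3pt]
w_3+M_5+w_4&=a_{11}b_{12}+a_{12}(v_7-v_5)+a_{13}b_{32}=c_{12},\\[3pt]
w_2+M_4+M_6&=u_4(v_4+b_{12})+u_6(v_4-v_5)+u_7b_{21}+u_2b_{31}\\
&=(a_{21}+u_3)(b_{11}+b_{13})+a_{22}b_{21}+(a_{23}+u_3)b_{31}\\
&=c_{21}+a_{21}b_{13}+u_3v_2=c_{21}+w_4^*.
\end{align*}
The last step is \eqref{eq:w4}.

\paragraph{On the antidiagonal.}
Since $u_4=a_{21}+u_2-a_{23}$ and $v_3=v_2-b_{12}$, we have
\[
M_8=a_{11}b_{13},\qquad
w_1=a_{21}b_{12}+\bigl[u_2v_2-a_{23}b_{12}\bigr],\qquad
M_9=a_{33}b_{31}-\bigl[a_{31}b_{31}\bigr].
\]
Every product in brackets has the form $xy$ with $x^*=y$ and $y^*=-x$, so its mirror is $-xy$. The brackets therefore cancel when each expression is added to its mirror, and \eqref{eq:mirror} gives
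\begin{align*}
M_8+M_8^*&=a_{11}b_{13}+a_{13}b_{33}=c_{13}-a_{12}b_{23},\\
w_1+w_1^*&=a_{21}b_{12}+a_{23}b_{32}=c_{22}-a_{22}b_{22},\\
M_9+M_9^*&=a_{33}b_{31}+a_{31}b_{11}=c_{31}-a_{32}b_{21}.
\end{align*}
This proves \eqref{eq:out}, and with it the theorem. \qed

\medskip
The $729$ Brent equations over $\Z$ for this scheme follow by comparing coefficients in \eqref{eq:out}.

\end{document}
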